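\documentclass[a4paper,11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\nn}{\mathbf{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{A short proof that Takacs-Fiksel estimation is a limit of\\
Point Process Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{JC24} showed that suitably scaled sums of the prediction errors of Point
Process Learning (PPL) converge in probability to the innovation behind
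Takacs-Fiksel estimation, under both Monte-Carlo and block cross-validation. We
deduce their two theorems from a single first-moment inequality, whose proof
uses nothing from point process theory except the Georgii-Nguyen-Zessin formula.
The inequality gives convergence in mean with explicit bounds, needs no nesting
of the blocks, and covers generalised multinomial cross-validation, for which
the limit had been conjectured. The original Monte-Carlo proof treats finite
point patterns. We show that, without a further condition, the statement is
false for infinite point processes, and we prove it for them under a continuity
condition on the test function.

\medskip\noindent\textit{Keywords:} cross-validation, Gibbs point process,
innovation, Papangelou conditional intensity, prediction error, thinning
\end{abstract}

\section{Introduction}

Point Process Learning (PPL), due to \citet{CMB24}, fits a conditional intensity
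model by repeatedly thinning a point pattern and measuring how well the removed
points are predicted by the remaining ones. The older Takacs-Fiksel method
\citep{Fiksel84,Takacs86} works with the innovation \citep{BTMH05}, in which
each point is predicted from all the others. One therefore expects the two
criteria to agree when the validation sets rarely hold more than one point.

\citet[Theorems 2 and 3]{JC24} made this precise for Monte-Carlo and block
cross-validation. They prove the two results separately, each time by expanding
a second moment into double integrals and computing the limits of these. The
block case also uses martingale convergence along nested partitions. The journal
version \citep{JC26}, according to its abstract, adds an empirical risk
formulation and a conditional law of large numbers which accounts for part of
the convergence. Its full text was not available to us, so theorem numbers and
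comparisons below refer to the 2024 version.

In this paper we prove both theorems at once. A fold predicts a validation point
exactly as the innovation does unless it removes another point as well, and the
Georgii-Nguyen-Zessin formula bounds the cost of such events by the probability
that the fold removes anything at all. The same probability controls the
integral terms. All that is left is the fluctuation in the number of times a
point is validated. Lemma~\ref{lem:main} records the resulting inequality, and
each theorem follows by evaluating its right-hand side.

Several ingredients are borrowed. The separation of sums from integrals, the
binomial variance computation, the observation that a training set is usually
the whole pattern, and the use of conditioning as a contraction all appear in
\citet{JC24}. Applying the Georgii-Nguyen-Zessin formula to a thinning is the
idea behind the prediction formula of \citet{CMB24}; see also \citet{DV18}.
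Bounding a difference by the probability that two random elements disagree is
the usual coupling argument \citep{Lindvall92}. Our contribution is to combine
these in $L^1$, fold by fold, before any limit is taken.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the
results, and Section~\ref{sec:discuss} compares the argument with the original
one. The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

We work on a complete separable metric space $\Sm$ with a non-atomic reference
measure $|\cdot|$ which is finite on bounded sets. The closed ball with centre
$u$ and radius $R$ is $b(u,R)$, and all sets and functions are measurable. A
point process $X$ is a random element of the space $\nn$ of subsets of $\Sm$
having finitely many points in each bounded set. It is \emph{finite} if
$\#X<\infty$ almost surely (a.s.). Conditional expectations are computed from
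regular conditional distributions, which makes them jointly measurable in any
spatial argument. Throughout, $A\subseteq\Sm$ is an arbitrary bounded set.

\subsection{Conditional intensities}

The Papangelou conditional intensity $\lambda_X$ of $X$ is defined through the
Georgii-Nguyen-Zessin (GNZ) formula \citep{Georgii76,NZ79}: for all
$f:\Sm\times\nn\to[0,\infty)$,
\begin{equation}\label{e:GNZ}
\E\sum_{x\in X}f(x,X\setminus\{x\})
=\int_{\Sm}\E[f(u,X)\lambda_X(u|X)]\de u.
\end{equation}

Our standing assumptions are those of \citet{JC24}. There are a model
$\{\lambda_\theta:\theta\in\Theta\}$, with $\lambda_X=\lambda_{\theta_0}$ for
some $\theta_0\in\Theta$, and test functions $\{h_\theta:\theta\in\Theta\}$, and
each $\lambda_\theta$ and $h_\theta$ is bounded on $\Sm\times\nn$. We fix any
$\theta\in\Theta$, write $\lambda=\lambda_\theta$ and $h=h_\theta$, and choose
finite constants $H$ and $L$ such that
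\[
|h|\le H,\qquad 0\le\lambda\le L,\qquad 0\le\lambda_X\le L.
\]
We take $h$ real-valued, as vectors can be treated one coordinate at a time.

The process to be cross-validated, denoted by $Y$, is either $X$ or $X\cap A$.
Applying \eqref{e:GNZ} to $\1\{u\in A\}f(u,\x)$ or to
$\1\{u\in A\}f(u,\x\cap A)$, respectively, gives
\begin{equation}\label{e:GNZbound}
\E\sum_{x\in Y\cap A}f(x,Y\setminus\{x\})\le L\int_A\E f(u,Y)\de u,
\qquad f\ge0.
\end{equation}
In particular, $\E\,\#(Y\cap A)\le L|A|$.

\subsection{Thinning and cross-validation}

An \emph{independent thinning} of $Y$ with retention function $r:\Sm\to[0,1]$
puts each $x\in Y$ in the validation set $Y^V$ with probability $r(x)$,
independently given $Y$. The training set is $Y^T=Y\setminus Y^V$. By a
\emph{cross-validation} of $Y$ we mean $k$ such pairs $(Y_i^T,Y_i^V)$, called
folds, with retention functions $r_1,\dots,r_k$. Different folds may be
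dependent.

In \emph{Monte-Carlo} cross-validation the folds are independent given $Y$, and
every $r_i$ equals the same constant $p\in(0,1)$. In \emph{generalised
multinomial} cross-validation of $Y=X\cap A$ we have $\sum_i r_i=1$ on $A$, and
each $x\in Y$ independently joins exactly one validation set, the $i$th with
probability $r_i(x)$. The choice $r_i(u)=\1\{u\in A_i\}$, for a partition
$A_1,\dots,A_k$ of $A$, is \emph{block} cross-validation.

\subsection{Innovations and prediction errors}

Takacs-Fiksel estimation seeks a parameter which brings the innovation
\[
\I_{\lambda}^{h}(A;Y,Y)
=\sum_{x\in Y\cap A}h(x;Y\setminus\{x\})-\int_A h(u;Y)\lambda(u|Y)\de u
\]
close to zero. PPL instead uses the prediction errors of the folds,
\[
\I_{\xi}^{h}(A;Y^V,Y^T)
=\sum_{x\in Y^V\cap A}h(x;Y^T)-\int_A h(u;Y^T)\xi(u;Y^T)\de u.
\]
Here $\xi(u;Y^T)$ is $\lambda(u|Y^T)$ multiplied by the PPL-weight
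$r(u)\E[\lambda(u|Y)/\lambda(u|Y^T)\mid Y^T]$. As in both proofs of
\citet{JC24}, we cancel the factor $\lambda(u|Y^T)$ and work with
\begin{equation}\label{e:xi}
\xi(u;Y^T)=r(u)\,\E[\lambda(u|Y)\mid Y^T].
\end{equation}

\section{The innovation as a limit of prediction errors}\label{sec:main}

We begin with Monte-Carlo cross-validation. The following result is proved in
Appendix~\ref{app:MC}.

\begin{theorem}\label{thm:MC}
For $k\ge2$, let $\{(X_{ik}^T,X_{ik}^V)\}_{i=1}^k$ be a Monte-Carlo
cross-validation of $X$ with retention probability $p_k$, where $p_k\to0$ and
$kp_k\to\infty$. Put
\[
\Delta(k)=\frac1{kp_k}\sum_{i=1}^k\I_{\xi}^{h}(A;X_{ik}^V,X_{ik}^T)
-\I_{\lambda}^{h}(A;X,X).
\]
\begin{itemize}
\item[\textup{(i)}] If $X$ is finite, then
\[
\E|\Delta(k)|\le HL|A|
\Big(\frac1{\sqrt{kp_k}}+6\,\E\big[1-(1-p_k)^{\#X}\big]\Big)\longrightarrow0.
\]
\item[\textup{(ii)}] Whether or not $X$ is finite, $\E|\Delta(k)|\to0$ provided
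that
\begin{equation}\label{e:cont}
h(u;X_{1k}^T)\stackrel{p}{\longrightarrow}h(u;X)
\quad\text{for almost every }u\in A.
\end{equation}
\end{itemize}
\end{theorem}

For $p_k=1/\sqrt k$ the factor $1/(kp_k)$ equals $p_k$, and Markov's inequality
gives $\Delta(k)\stackrel{p}{\to}0$, which is the conclusion of
\citet[Theorem 2]{JC24}. Finiteness is not listed among the hypotheses there,
but the proof uses it in the step $(1-p_k)^{\#\x}\to1$. It is automatic when
$\Sm$ is bounded, and, by \eqref{e:GNZ}, when $\lambda_X$ is dominated by an
integrable function of $u$ (local stability). Part (i) is thus the original
result, and part (ii) is an extension. Condition \eqref{e:cont} holds for every
finite $X$. It also holds for every $X$ if $h(u;\x)$ depends on $\x$ only
through $\x\cap b(u,R)$ for some $R$, because $X_{1k}^V$ meets this ball with
probability at most $p_kL|b(u,R)|$. Some condition is needed, as the next
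example shows.

\begin{example}\label{ex:infinite}
Let $X$ be a unit rate Poisson process on $\Sm=\mathbb R$, let $\lambda=1$ and
$A=[0,1]$, and take
\[
h(u;\x)=\1\big\{\#(\x\cap[0,n])/n\to1\text{ as }n\to\infty\big\}.
\]
Each $X_{ik}^T$ is a Poisson process of rate $1-p_k<1$. By the strong law of
large numbers, a.s.\ $h(\cdot\,;X_{ik}^T)=0$, while
$h(\cdot\,;X)=h(\cdot\,;X\setminus\{x\})=1$ for all $x\in X$. Hence all
prediction errors vanish and $\Delta(k)=1-\#(X\cap A)$, so that
$\P(|\Delta(k)|\ge1)=1-\mathrm e^{-1}$ for every $k$.
\end{example}

Our second result, proved in Appendix~\ref{app:block}, concerns schemes which
validate every point exactly once. It holds for finite and infinite $X$ alike.

\begin{theorem}\label{thm:block}
For $k\ge2$, let $\{(X_{ik}^T,X_{ik}^V)\}_{i=1}^k$ be a generalised multinomial
cross-validation of $X\cap A$ with retention functions $r_{ik}$. Then
\[
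\E\Big|\sum_{i=1}^k\I_{\xi}^{h}(A;X_{ik}^V,X_{ik}^T)
-\I_{\lambda}^{h}(A;X\cap A,X\cap A)\Big|
\le6HL^2|A|\max_{i\le k}\int_A r_{ik}(u)\de u.
\]
In particular, for block cross-validations based on partitions
$\{A_{ik}\}_{i=1}^k$ of $A$ with $\max_i|A_{ik}|\to0$, the difference tends to
$0$ in mean and in probability.
\end{theorem}

The last assertion is \citet[Theorem 3]{JC24} without its refinement assumption.
The general bound supplies the limit which they conjectured for generalised
multinomial cross-validation. For instance, $r_{ik}=1/k$ gives the bound
$6HL^2|A|^2/k$.

Both theorems come from the following inequality, proved in
Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:main}
Let $\{(Y_i^T,Y_i^V)\}_{i=1}^k$ be a cross-validation of $Y$, and let $a>0$ be a
constant with
\begin{equation}\label{e:norm}
a\sum_{i=1}^k r_i(u)=1,\qquad u\in A.
\end{equation}
Put $W(x)=a\sum_{i=1}^k\1\{x\in Y_i^V\}$, and let $\sigma\ge0$ be a constant
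such that a.s.\ $\E[(W(x)-1)^2\mid Y]\le\sigma^2$ for all $x\in Y\cap A$. Then,
with $q=\max_i\P(Y_i^V\ne\emptyset)$,
\[
\E\Big|a\sum_{i=1}^k\I_{\xi}^{h}(A;Y_i^V,Y_i^T)-\I_{\lambda}^{h}(A;Y,Y)\Big|
\le HL|A|\,(\sigma+6q).
\]
\end{lemma}

\section{Discussion}\label{sec:discuss}

Lemma~\ref{lem:main} identifies two numbers which measure the distance to
leave-one-out cross-validation. A small $\sigma$ says that all points are
validated about equally often, and a small $q$ that they are seldom validated
together. In the Monte-Carlo case with $\E\,\#X<\infty$, the bound is
$O((kp_k)^{-1/2}+p_k)$. This is $O(k^{-1/4})$ for $p_k=k^{-1/2}$ and improves to
$O(k^{-1/3})$ for $p_k=k^{-1/3}$.

Working with first moments removes the double integrals and cross terms of
\citet{JC24}, and neither Theorem~\ref{thm:MC}(i) nor Theorem~\ref{thm:block}
needs a martingale. It also avoids two steps of the 2024 proofs which do not
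hold as written. The first passes from convergence of
$h(x;\x_i^T\setminus\{x\})$ for each fold to convergence of its minimum and
maximum over all $k$ folds. For $\x=\{x,y\}$ and
$h(u;\y)=\1\{\y\ne\emptyset\}$, the minimum is $0$ with probability
$1-(1-p_k)^k\to1$, although $h(x;\{y\})=1$. The second infers from
$\max_i|A_{ik}|\to0$ that the blocks eventually separate the points of every
fixed pattern, which thin parallel strips in a square need not do. The bound on
$\Delta_2$ below replaces both steps.

Like the original theorems, ours concern the estimating functions at a fixed
$\theta$, with a bounded test function that does not depend on $k$. We make no
claim about unbounded test functions or about convergence of the resulting
estimators.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

Write $\widehat\lambda_i(u)=\E[\lambda(u|Y)\mid Y_i^T]$ and
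\[
\alpha_i(u)=\E|h(u;Y_i^T)-h(u;Y)|,\qquad
\beta_i(u)=\E|\widehat\lambda_i(u)-\lambda(u|Y)|.
\]
By \eqref{e:xi} and \eqref{e:norm}, the difference to be bounded is
$\Delta=\Delta_1+\Delta_2-\Delta_3$, where
\begin{align*}
\Delta_1&=\sum_{x\in Y\cap A}(W(x)-1)\,h(x;Y\setminus\{x\}),\\
\Delta_2&=a\sum_{i=1}^k\sum_{x\in Y_i^V\cap A}
\big(h(x;Y_i^T)-h(x;Y\setminus\{x\})\big),\\
\Delta_3&=a\sum_{i=1}^k\int_A r_i(u)
\big(h(u;Y_i^T)\widehat\lambda_i(u)-h(u;Y)\lambda(u|Y)\big)\de u.
\end{align*}

\paragraph{Bound on $\Delta_1$.}
Conditioning on $Y$ and using the Cauchy-Schwarz inequality,
\[
\E|\Delta_1|\le H\sigma\,\E\,\#(Y\cap A)\le HL|A|\sigma.
\]

\paragraph{Bound on $\Delta_2$.}
For a fixed pattern $\y$, let $f_i(u,\y)=\E|h(u;\y_i^T)-h(u;\y)|$, where
$\y_i^T$ is the training set obtained by thinning $\y$ with $r_i$. Thus
$\E f_i(u,Y)=\alpha_i(u)$. Given $Y$, a point $x\in Y$ belongs to $Y_i^V$ with
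probability $r_i(x)$, independently of the other points, and in that case
$Y_i^T$ is the training set of $Y\setminus\{x\}$. Together with
\eqref{e:GNZbound}, this gives
\[
\E|\Delta_2|
\le a\sum_{i=1}^k\E\sum_{x\in Y\cap A}r_i(x)f_i(x,Y\setminus\{x\})
\le a\sum_{i=1}^k\int_A r_i(u)\,L\alpha_i(u)\de u.
\]

\paragraph{Bound on $\Delta_3$.}
The bracket in $\Delta_3$ equals
\[
\big(h(u;Y_i^T)-h(u;Y)\big)\lambda(u|Y)
+h(u;Y_i^T)\big(\widehat\lambda_i(u)-\lambda(u|Y)\big),
\]
so its mean absolute value is at most $L\alpha_i(u)+H\beta_i(u)$.

\paragraph{Conclusion.}
Adding the three bounds, we get
\begin{equation}\label{e:total}
\E|\Delta|\le HL|A|\sigma
+a\sum_{i=1}^k\int_A r_i(u)\big(2L\alpha_i(u)+H\beta_i(u)\big)\de u.
\end{equation}
If $g$ is any bounded function on $\nn$ and $Z=\lambda(u|Y)-g(Y_i^T)$, then
$\widehat\lambda_i(u)-\lambda(u|Y)=\E[Z\mid Y_i^T]-Z$. Hence
\begin{equation}\label{e:beta}
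\beta_i(u)\le2\,\E|\lambda(u|Y)-g(Y_i^T)|.
\end{equation}
Now $Y_i^T=Y$ outside an event of probability at most $q$. Therefore
$\alpha_i(u)\le2Hq$, and \eqref{e:beta} with $g=\lambda(u|\cdot)$ gives
$\beta_i(u)\le2Lq$. By \eqref{e:norm}, the last term of \eqref{e:total} is then
at most $6HL|A|q$. \qed

\subsection{Proof of Theorem~\ref{thm:MC}}\label{app:MC}

Take $Y=X$, $r_i=p_k$ and $a=1/(kp_k)$. Given $X$, the count $kp_kW(x)$ is
binomial with parameters $k$ and $p_k$. So $W(x)$ has mean $1$ and variance
$(1-p_k)/(kp_k)$, and we may take $\sigma=(kp_k)^{-1/2}$.

\paragraph{Part (i).}
Here $q=\E[1-(1-p_k)^{\#X}]$, which tends to $0$ by bounded convergence since
$\#X<\infty$ a.s. Lemma~\ref{lem:main} gives the claim.

\paragraph{Part (ii).}
The functions $\alpha_i$ and $\beta_i$ now depend on $k$ but not on $i$, and
they are bounded by $2H$ and $L$. By \eqref{e:total}, \eqref{e:norm} and bounded
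convergence, it suffices that $\alpha_1(u)\to0$ and $\beta_1(u)\to0$ for almost
every $u\in A$. The first limit follows from \eqref{e:cont}, since $h$ is
bounded.

For the second, fix $u$ and put $B_n=b(u,n)$. Choose $g_n:\nn\to[0,L]$,
depending only on the points in $B_n$, such that
$g_n(X)=\E[\lambda(u|X)\mid X\cap B_n]$. We have $g_n(X_{1k}^T)=g_n(X)$ unless
$X_{1k}^V$ meets $B_n$, which has probability at most $p_kL|B_n|$. Thus, by
\eqref{e:beta},
\[
\beta_1(u)\le2\,\E|\lambda(u|X)-g_n(X)|+2L^2|B_n|\,p_k.
\]
L\'evy's upward theorem states that
$\E[U\mid\mathcal F_n]\to\E[U\mid\mathcal F_\infty]$ in $L^1$ when $U$ is
integrable and $\mathcal F_n\uparrow\mathcal F_\infty$
\citep[Section 4.6]{Durrett19}. The $\sigma$-algebras generated by $X\cap B_n$
increase to the one generated by $X$, so the first term tends to $0$ as
$n\to\infty$. Letting first $k\to\infty$ and then $n\to\infty$ shows that
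$\beta_1(u)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

Take $Y=X\cap A$ and $a=1$ in Lemma~\ref{lem:main}. Every point lies in exactly
one validation set, so $W=1$ and we may take $\sigma=0$. By \eqref{e:GNZbound},
\[
\P(X_{ik}^V\ne\emptyset)\le\E\,\#X_{ik}^V
=\E\sum_{x\in X\cap A}r_{ik}(x)\le L\int_A r_{ik}(u)\de u,
\]
which gives the stated bound. For blocks the last integral is $|A_{ik}|$, and
convergence in probability follows from Markov's inequality. \qed

\begin{thebibliography}{99}\small

\bibitem[Baddeley et~al.(2005)]{BTMH05}
Baddeley, A., Turner, R., M{\o}ller, J. and Hazelton, M. (2005).
Residual analysis for spatial point processes.
\emph{Journal of the Royal Statistical Society, Series B} \textbf{67}, 617--666.

\bibitem[Cronie et~al.(2024)]{CMB24}
Cronie, O., Moradi, M. and Biscio, C.~A.~N. (2024).
A cross-validation-based statistical theory for point processes.
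\emph{Biometrika} \textbf{111}, 625--641.

\bibitem[Decreusefond and Vasseur(2018)]{DV18}
Decreusefond, L. and Vasseur, A. (2018).
Stein's method and Papangelou intensity for Poisson or Cox process
approximation. arXiv:1807.02453.

\bibitem[Durrett(2019)]{Durrett19}
Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th edn.
Cambridge University Press.

\bibitem[Fiksel(1984)]{Fiksel84}
Fiksel, T. (1984).
Estimation of parametrized pair potentials of marked and non-marked Gibbsian
point processes.
\emph{Elektronische Informationsverarbeitung und Kybernetik} \textbf{20},
270--278.

\bibitem[Georgii(1976)]{Georgii76}
Georgii, H.-O. (1976).
Canonical and grand canonical Gibbs states for continuum systems.
\emph{Communications in Mathematical Physics} \textbf{48}, 31--51.

\bibitem[Jansson and Cronie(2024)]{JC24}
Jansson, J. and Cronie, O. (2024).
Comparison of Point Process Learning and its special case Takacs-Fiksel
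estimation. arXiv:2405.19523.

\bibitem[Jansson Valter and Cronie(2026)]{JC26}
Jansson Valter, J. and Cronie, O. (2026).
Takacs-Fiksel estimation as a special case of Point Process Learning.
\emph{Spatial Statistics} \textbf{74}, 100991.

\bibitem[Lindvall(1992)]{Lindvall92}
Lindvall, T. (1992). \emph{Lectures on the Coupling Method}. Wiley.

\bibitem[Nguyen and Zessin(1979)]{NZ79}
Nguyen, X.~X. and Zessin, H. (1979).
Integral and differential characterizations of the Gibbs process.
\emph{Mathematische Nachrichten} \textbf{88}, 105--115.

\bibitem[Takacs(1986)]{Takacs86}
Takacs, R. (1986).
Estimator for the pair-potential of a Gibbsian point process.
\emph{Statistics} \textbf{17}, 429--433.

\end{thebibliography}

\end{document}
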